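# Buckling of Representations: Alignment up to a Universal Constant in Layers with a Wide, Weakly Regularized Head

Claude

*Autonomous unpublished manuscript*

## Abstract

The Canonical Representation Hypothesis (CRH) asserts six proportionality relations between the representations, weights and gradients of a layer. Together they force flat spectra, which linear networks can miss by an arbitrary factor. We show that nonlinearity can restore flatness up to an absolute constant.

We study the entropic loss of SGD for a layer that feeds an infinitely wide Fourier-feature head. The layer either has fixed, linearly independent inputs or ends another wide block with bounded outputs. At every local minimum, the gradient covariance satisfies $\lambda_{\max}\le(7+4\sqrt3)\lambda_{\min}$, up to an additive error that vanishes with the weight penalty of the wide blocks. The constant is independent of the task, the dimension and the rest of the network. For well-conditioned fixed inputs and nonvanishing noise, all six relations follow up to explicit factors.

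We prove that label-noise SGD reaches this regime in a finite network. This requires well-conditioned inputs, many well-spread labels, a large width, a small step size, a generic interpolating start and annealed weight decay. Finally, in the limiting stability conditions, the constant is optimal for the local form of the bound, and exact flatness can fail.

## 1 Introduction

The outputs of a network say little about its hidden layers. If a model computes

$$x\to h\to\hat y,$$

then sufficiently expressive later layers can undo any invertible recoding of $h$. Something other than the loss must choose among these recodings. Ziyin et al. (2025a) proposed that gradient noise and weight decay make this choice, and that the outcome is universal. Their CRH says that the second moments of the representations, gradients and weights of a layer become proportional.

The most demanding consequence of the CRH is that these matrices are multiples of projections, however anisotropic the task is. Known balance laws equate matrices with each other but do not flatten them. A nonlinear loss can also have many local minima, so an explanation of a universal phenomenon should cover whichever one training finds.

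We identify a mechanism that does so. As a function of the recoding, gradient noise is an elastic energy, and a trained representation behaves like a compressed body. If the compression is too uneven, the body buckles: a fine ripple in the representation lowers the noise without changing any prediction. The threshold for this instability is a pure number.

For the layers specified in Assumption 1, our contributions are:

1. A balance law for the entire distribution of the representation, whose second moment is an alignment relation (Section 4).
2. The bound $7+4\sqrt3$ on the anisotropy of the gradients at every local minimum, up to an additive error, and the resulting approximate CRH (Section 5).
3. A proof that label-noise SGD on a finite nonlinear network attains these bounds, under stated conditions on the data, width, initialization and schedule (Section 6).

Section 7 examines the need for nonlinearity and the optimality of the constant. Section 2 reviews earlier work, and Appendix A contains the proofs.

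## 2 Related Works

Ziyin et al. (2025a) derive the CRH by assuming that both the weights and their Gram matrices are stationary in expectation. As they observe, this leaves the update with no variance.

The closest later results are the balance laws of Ziyin et al. (2024, 2025b). The latter hold at local minima of the entropic loss, which goes back to Barrett and Dherin (2021) and Smith et al. (2021). They are first-order conditions for linear symmetries. We adopt their idea of varying along a symmetry, but we use a nonlinear, infinite-dimensional symmetry, and our main result comes from its second variation.

Flat weight spectra are known in the interior of deep linear networks (Ziyin et al., 2025b; Arditi et al., 2026). They also occur in most layers of very deep ReLU networks of nearly minimal norm (Jacot, 2023). These results do not make the representations or gradients isotropic. Boix-Adserà et al. (2025) give a first-order identity for $W^\top W$ at every critical point, without a bound on its condition number. Our bound requires neither large depth nor global optimality.

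Several tools are classical. Testing a second variation with ripples gives the Legendre–Hadamard condition of the calculus of variations. Our noise term is, up to a determinant, the Blatz–Ko energy of foam rubber. Knowles and Sternberg (1975) showed that this energy loses ellipticity at the stretch ratio $2+\sqrt3$, whose square is our constant. Our annealing argument is a form of the monotonicity trick of Struwe (1988). The slow dynamics of label-noise SGD is due to Blanc et al. (2020), Damian et al. (2021) and Li et al. (2022).

## 3 Canonical Representations up to a Constant

Consider a layer $h_b=Wh_a\in\mathbb R^k$ with $k\ge2$, and a sample loss $\ell\ge0$. Put $g_b=-\nabla_{h_b}\ell$ and $g_a=W^\top g_b$. For $c\in\{a,b\}$ define

$$H_c=\mathbb E[h_ch_c^\top],\qquad G_c=\mathbb E[g_cg_c^\top],\qquad Z_a=W^\top W,\qquad Z_b=WW^\top .$$

The CRH states that $H_c\propto G_c\propto Z_c$. The relations with $c=b$ are called forward, and those with $c=a$ backward. As in Theorem 2 of Ziyin et al. (2025a), we compare backward matrices on the row space of $W$.

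We measure the failure of a relation by the **distortion**

$$D(A,B)=\inf\{c'/c:\ c>0,\ cB\preceq A\preceq c'B\}.$$

Thus $D=1$ means proportionality, and $D(A,I)$ is the condition number of $A$.

**The head.** We suppose that the loss depends on $h=h_b$ only through the output of a wide block,

$$o=\psi(h)=\nu Ah+B\varphi(h),\qquad \varphi(h)=M^{-1/2}\big(\cos\xi_m^\top h,\ \sin\xi_m^\top h\big)_{m\le M}. \tag{1}$$

Here $\nu\in\{0,1\}$ switches a linear path on or off, and $A,B$ are trained. The frequencies $\xi_m$ are fixed independent draws from the density proportional to $(1+\|\xi\|^2)^{-s}$, where $s>k/2+2$ is an integer (Rahimi and Recht, 2007).

Except in Section 6, we take $M=\infty$. Then $u=B\varphi$ ranges over the Sobolev space $H^s(\mathbb R^k)$, and the squared weight norm of the head is

$$\|\psi\|^2=\nu\|A\|^2+\sum_{|\alpha|\le s}c_\alpha\|\partial^\alpha u\|_{L^2}^2$$

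with constants $c_\alpha>0$. Matrix norms are Frobenius norms. The layers after the head are arbitrary, and $W$ and $\psi$ are not shared with other layers.

**The objective.** The entropic loss is $\mathbb E\ell+\frac\eta4\mathbb E\|\nabla_\theta\ell\|^2$ plus weight decay. We will have $\|h_a\|=\|\varphi\|=1$. Writing $g=g_b$ and dividing by $\eta/4$, the objective becomes

$$F=F_0+\mathbb E\|g\|^2+\mathbb E\big[\beta\|h\|^2\big]+\gamma\|W\|^2+\kappa\|\psi\|^2,\qquad \beta=\nu\|\nabla_o\ell\|^2 . \tag{2}$$

The second and third terms are the gradient noise of $W$ and of $A$. The term $F_0$ contains the loss, the noise of $B$, and the noise and decay of all remaining parameters. The loss term may also be replaced by an interpolation constraint.

**Assumption 1.** One of the following holds.

- **(I) Input layer.** The vector $h_a$ depends on no trainable parameter and takes finitely many linearly independent values of unit norm. Also $\nu=0$ and $\gamma>0$. Let $\mu$ and $\rho\mu$ be the smallest and largest nonzero eigenvalues of $H_a$, and put
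$$\delta=\kappa\|\psi\|^2,\qquad K=\operatorname{Tr}G_b+\gamma/\mu .$$

- **(II) Hidden layer.** The vector $h_a$ consists of the infinite-width Fourier features, of the same order $s>d/2+2$, of some $z\in[-1,1]^d$ computed by an arbitrary trainable network. Thus $W$ is a function $\phi\in H^s(\mathbb R^d)$ and $h=\phi(z)$. Also $\nu=1$ and $\gamma=\kappa$. Put
$$\delta=\kappa(1+\|W\|^2+\|\psi\|^2),\qquad K=\operatorname{Tr}G_b+\mathbb E\beta+\sup_{z\in[-1,1]^d}\|\phi(z)\| .$$

Case (I) includes embedding tables and first layers on high-dimensional data. In both cases, $\delta$ measures the weight penalty paid by the wide blocks. Constants $C$ depend only on $k$, $s$, an upper bound for $K$, and in case (II) on $d$.

We ask three questions. What holds at every local minimum of $F$? Does SGD find such points? How close to the exact CRH can stability bring us?

## 4 Noise-Regularization Balance Constrains the Whole Distribution

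**A nonlinear symmetry.** A *field* is a map $v:\mathbb R^k\to\mathbb R^k$ of one of two kinds:

- A linear map $v(h)=Th$. We put $|v|_*=\|T\|$.
- A bounded smooth map with all derivatives bounded, and with compact support if $\nu=1$. We put $|v|_*=\max_{1\le j\le s}\|\nabla^jv\|_\infty$, adding $\|v\|_{H^s}$ if $\nu=1$.

A pair $(v,W_v)$ is *admissible* if $W_vh_a=v(Wh_a)$ for every possible value of $h_a$. In case (II), this means for every $z\in[-1,1]^d$. For small $t$, the map $\Phi_t=\mathrm{id}+tv$ is a diffeomorphism, and we set

$$W_t=W+tW_v,\qquad \psi_t=\psi\circ\Phi_t^{-1}. \tag{3}$$

The map $h_a\mapsto o$ does not change along this curve. Neither, therefore, does the loss as a function of the other parameters, so $F_0$ is constant. With $\nabla v=(\partial_jv_i)$, the representation and its gradient become

$$h_t=h+tv(h),\qquad g_t=(I+t\nabla v(h))^{-\top}g. \tag{4}$$

We call a point with $F<\infty$ **stable** if $F'(0)=0$ and $F''(0)\ge0$ along every curve (3). Every local minimum is stable (Lemma 3).

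**Theorem 1 (Nonlinear balance).** *Under Assumption 1, at a stable point, every admissible pair satisfies*

$$\Big|\,\mathbb E[g^\top\nabla v(h)\,g]-\mathbb E[\beta\,h^\top v(h)]-\gamma\langle W,W_v\rangle\Big|\le C|v|_*\,\delta . \tag{5}$$

*In particular, $\|G_b-\gamma Z_b\|\le C\delta$ in case (I). In case (II), $\|G_b-\hat H_b\|\le C\delta$, where $\hat H_b=\mathbb E[\beta hh^\top]$.*

**Remark.** For an embedding table with $N$ equally likely inputs, (5) reads

$$\mathbb E[g^\top\nabla v(h)\,g]\approx\gamma N\,\mathbb E[h^\top v(h)] .$$

An exact identity of this form says that $\mathbb E[gg^\top\mid h]/(\gamma N)$ is a Stein kernel of $h$ (Ledoux et al., 2015). The balance between noise and decay thus constrains the whole distribution. For example, a constant Stein kernel makes $h$ Gaussian.

## 5 Buckling and the Universal Bound

First-order balance allows any spectrum. To see what the second order adds, displace the representation in a unit direction $p$ by a ripple that oscillates in a unit direction $n$:

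$$v(h)=\omega^{-1}\sin(\omega\,n^\top h)\,p .$$

For large $\omega$, this barely moves $h$, but it changes $g$ at order one. Averaged over the phase of the ripple, the second-order change in $\mathbb E\|g\|^2$ is proportional to

$$p^\top G_b\,p+2(p^\top n)\,p^\top G_b\,n .$$

The minimum over $n$ is $2p^\top G_bp-\|G_bp\|$. So the ripple lowers the noise whenever $G_b$ turns some vector by more than $60^\circ$. This happens exactly when the condition number exceeds

$$C_\star=7+4\sqrt3\approx13.93 .$$

The same argument can be confined to any region of representation space.

**Theorem 2 (Universal bound).** *Let Assumption 1 hold. Let $\zeta:\mathbb R^k\to\mathbb R$ be smooth and bounded with all derivatives bounded, and put $G_\zeta=\mathbb E[\zeta(h)^2gg^\top]$. At every stable point with $\delta\le1$,*

$$\lambda_{\max}(G_\zeta)\le C_\star\,\lambda_{\min}(G_\zeta)+C_\zeta\,\delta^{1/s}, \tag{6}$$

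*where $C_\zeta$ may also depend on $\zeta$. The choice $\zeta=1$ gives this bound for $G_b$.*

**Corollary 1 (Approximate CRH).** *Under Assumption 1, consider a sequence of stable points, possibly for different tasks, with $K$ bounded, $\operatorname{Tr}G_b$ bounded away from zero, and $\delta\to0$.*

1. *In case (I), with $\rho$ fixed, the upper limits of the six distortions are at most the entries in the middle column of Table 1.*
2. *In case (II), $D(\hat H_b,G_b)\to1$, and the condition numbers of both matrices have upper limit at most $C_\star$.*

| Relation | Wide nonlinear head | Linear head, $\rho=1$ |
|---|---|---|
| $G_b\propto Z_b$ | $1$ | $1$ |
| $H_b\propto Z_b$ | $\rho$ | $1$ |
| $H_b\propto G_b$ | $\rho$ | $1$ |
| $G_a\propto Z_a$ | $C_\star$ | $\sqrt{c_y}$ |
| $H_a\propto Z_a$ | $\rho\,C_\star$ | $\sqrt{c_y}$ |
| $H_a\propto G_a$ | $\rho\,C_\star^2$ | $c_y$ |

*Table 1: Distortions in case (I). An embedding table with equally likely inputs has $\rho=1$. The last column is derived in Section 7.1, where $c_y$ is the condition number of the second moment of the labels.*

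**Making $\delta$ small.** This requires no global optimization. Suppose that $\kappa$ is halved repeatedly, together with $\gamma$ in case (II), and that $F$ does not increase between halvings. Each halving lowers $F$ by half the current penalty of the wide blocks. Since $F\ge0$, these penalties are summable. Hence $\delta\to0$, whichever local minima are visited.

## 6 SGD Reaches the Aligned Regime

We now turn to a finite network and the actual algorithm. Here the conditions on $K$, $\delta$ and $\operatorname{Tr}G_b$ become conclusions.

**Model and data.** Let $f(x)=B\varphi(Wx)\in\mathbb R^k$, with $M$ finite and $\theta=(W,B)$ trained. The inputs $x_1,\dots,x_N$ are unit vectors whose Gram matrix has condition number at most $\rho$. The labels $y_i$ are distinct points of the unit ball of $\mathbb R^k$, and at least half of them are pairwise at distance at least $c_0N^{-1/k}$.

Independent labels from a bounded density on the ball, however anisotropic, meet this condition with probability $1-O(c_0^k)$. This follows from Markov's inequality applied to the number of labels with a close neighbor.

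**Algorithm.** At each step, draw $i$ and $\sigma\in\{\pm1\}^k$ uniformly and update

$$\theta\leftarrow\theta-\eta\,\nabla_\theta\tfrac12\|f(x_i)-y_i-\sigma\|^2-\tfrac{\eta^2}{2}(\gamma W,\kappa B),\qquad\gamma=1/N. \tag{7}$$

Training has $J=\lfloor\frac2k\log_2N\rfloor$ stages. Stage $j$ uses $\kappa_j=2^{-j}$ and lasts $T_j/\eta^2$ steps. Let $\Gamma$ be the set of parameters with $f(x_i)=y_i$ for all $i$. On $\Gamma$, the objective (2) is

$$F_\kappa=k+\frac1N\sum_i\|\nabla\psi(Wx_i)\|^2+\gamma\|W\|^2+\kappa\|B\|^2 .$$

We start from a random point that has a density on $\Gamma\cap\{F_1<F_{\max}\}$. For large $M$, this set is a nonempty manifold once $F_{\max}$ exceeds a constant depending on $k,s,\rho$.

**Theorem 3.** *For every $\varepsilon>0$ there is $J_0$, depending only on $\varepsilon,k,s,\rho,c_0,F_{\max}$, with the following property. Fix any such data. For almost every sequence of frequencies, every sufficiently large $M$ and every such initial law, there are $T_1,\dots,T_J$ for which the following holds for all sufficiently small $\eta$.*

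*With probability at least $1-\varepsilon$, all but at most $J_0$ stages end at a network whose six distortions exceed the middle column of Table 1 by at most $\varepsilon$.*

Since $J_0$ is independent of $N$, the fraction of exceptional stages tends to zero as $N\to\infty$. The theorem is informative only when $J>J_0$, which requires a sample size at least exponential in $k$. It makes no assumption about which critical points SGD approaches.

## 7 Insights

### 7.1 Nonlinearity Is Needed

Replace $B\varphi(h)$ in Section 6 by $Bh$, take orthonormal inputs, and let $Y=\mathbb E[yy^\top]$ be invertible. At a critical point, weight decay removes the part of $W$ orthogonal to the inputs, so

$$F=(1+\kappa)\|B\|^2+(k+1)\operatorname{Tr}H_b .$$

Varying $(B,W)\mapsto(BT^{-1},TW)$ gives $G_b=B^\top B\propto H_b\propto Z_b$, a balance of the kind found by Ziyin et al. (2024). Since $BH_bB^\top=Y$, we obtain $(BB^\top)^2\propto Y$. The condition number of $Z_b$ is therefore $\sqrt{c_y}$, which gives the last column of Table 1. With a linear head, the distortion grows without bound with the anisotropy of the task.

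### 7.2 How Far the Constant Can Be Improved

With constant $\beta=1$ and no weight penalties, stability becomes a property of the joint law of $(h,g)$. Call a square-integrable pair *ideally stable* if, for all $v\in C_c^\infty$,

$$\mathbb E[g^\top\nabla v\,g]=\mathbb E[h^\top v],\qquad Q(v):=\mathbb E\big[\|v\|^2+\|\nabla v^\top g\|^2+2g^\top(\nabla v)^2g\big]\ge0 . \tag{8}$$

The proof of Theorem 2 gives (6), with no error term, for every such pair and every $\zeta\in C_c^\infty$.

**Theorem 4.** *Let $k=2$.*

1. *Independent $h,g\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$ are ideally stable if and only if $\Sigma$ has condition number at most $1+\sqrt7$.*
2. *There are ideally stable pairs and cutoffs $\zeta$ for which the condition number of $G_\zeta$ is arbitrarily close to $C_\star$.*

So the conditions (8) do not imply exact flatness, and $C_\star$ is the best constant they give for the local bound. Part 1 also shows that the Gaussian representations of linear theory become unstable beyond a condition number of about $3.65$. The first unstable mode bends the long axis into a parabola. Theorem 4 concerns the limiting conditions: we do not construct local minima with these condition numbers at positive $\kappa$.

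### 7.3 The Neural Feature Ansatz

The relation $G_a\propto Z_a$ is the equivariant form, due to Ziyin et al. (2025a), of the neural feature ansatz (Radhakrishnan et al., 2024). If $cB\preceq A\preceq c'B$, then $\operatorname{Tr}[(c'B-A)(A-cB)]\ge0$. Expanding gives

$$\frac{\langle A,B\rangle}{\|A\|\,\|B\|}\ge\frac{2\sqrt{D(A,B)}}{1+D(A,B)} .$$

At $D=C_\star$, the right side is exactly $1/2$. In the regimes of Corollary 1(1) and Theorem 3, the two sides of the equivariant ansatz therefore have limiting cosine similarity at least $1/2$, in every dimension.

## 8 Conclusion

For layers with a wide, weakly regularized head, the balance between noise and regularization has two parts. Its first variation aligns matrices with each other. Its second variation makes them flat up to a universal constant, at every local minimum.

Several limitations remain. The head has fixed Fourier features, so fully trained ReLU heads are not covered. The error in (6) is additive, and we exclude vanishing noise only in the setting of Theorem 3. For hidden layers, bounded outputs are a hypothesis, and we obtain weighted representation-gradient alignment and approximate flatness, not all six relations. The best constant for the averaged matrix $G_b$ is open.

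## A Theory and Proofs

### A.1 The Two Variations

**Lemma 1.** *For every field $v$, the curve $t\mapsto\psi_t$ is norm continuous at $0$. The function $t\mapsto\|\psi_t\|^2$ is smooth near $0$, and its $m$-th derivative at $0$ has absolute value at most $C|v|_*^m\|\psi\|^2$ for $m=1,2$.*

*Proof.* Write $\psi_t(h)=\nu A_th+u_t(h)$, with $u_t=\tilde u_t\circ\Phi_t^{-1}$. For a linear field, $A_t=A(I+tT)^{-1}$ and $\tilde u_t=u$. For a field of the second kind, $A_t=A$ and $\tilde u_t=u-t\nu Av$. The claims for $A_t$ are immediate.

Changing variables gives

$$\|\partial^\alpha u_t\|_{L^2}^2=\int\|\mathcal D_t^\alpha\tilde u_t\|^2\det(I+t\nabla v)\,dh,\qquad \mathcal D_{t,j}=\sum_i\big[(I+t\nabla v)^{-1}\big]_{ij}\,\partial_i .$$

The integrand is a quadratic form in the derivatives of $\tilde u_t$ of order at most $s$. Its coefficients are fixed smooth functions of $(t\nabla v,\dots,t\nabla^sv)$ near zero. They are therefore smooth in $t$, uniformly in $h$, with $m$-th derivative at $0$ bounded by $C|v|_*^m$. Also $\tilde u_t$ is affine in $t$, with slope of $H^s$ norm at most $C\|\psi\||v|_*$. Differentiating under the integral proves the bounds.

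The same formula shows that composition with $\Phi_t^{-1}$ is uniformly bounded on $H^s$ for small $t$. Continuity holds on the dense subspace $C_c^\infty$, and hence on all of $H^s$. ∎

**Lemma 2.** *Every field of the second kind belongs to an admissible pair with*

$$\gamma\|W_v\|^2\le K\|v\|_\infty^2\ \text{ in case (I)},\qquad \gamma\|W_v\|^2\le C\|v\|_{C^s}^2\,\delta\ \text{ in case (II)}.$$

*Proof.* In case (I), linear independence lets us prescribe $W_v$ on the inputs. Set it to zero on their orthogonal complement. Then

$$\mu\|W_v\|^2\le\operatorname{Tr}(W_vH_aW_v^\top)=\mathbb E\|v(h)\|^2 .$$

In case (II), we use the composition estimate of Moser (1966). On the cube, the Gagliardo–Nirenberg inequality states that

$$\|\nabla^j\phi\|_{L^{2s/j}}\le C\|\phi\|_\infty^{1-j/s}\|\phi\|_{H^s}^{j/s},\qquad 1\le j\le s .$$

A derivative of $v\circ\phi$ of order $m\le s$ is a sum of terms bounded by $C\|v\|_{C^s}\prod_i\|\nabla^{j_i}\phi\|$, with $\sum_ij_i=m$. Hölder's inequality gives $\|v\circ\phi\|_{H^s}\le C\|v\|_{C^s}(1+\|W\|)$ on the cube. Take $W_v$ to be the image of $v\circ\phi$ under a bounded extension operator into $H^s(\mathbb R^d)$. ∎

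**Lemma 3.** *Along (3), $F$ is smooth near $t=0$. With $V=\nabla v(h)$,*

$$\tfrac12F'(0)=-\mathbb E[g^\top Vg]+\mathbb E[\beta h^\top v]+\gamma\langle W,W_v\rangle+O(|v|_*\delta), \tag{9}$$

$$\tfrac12F''(0)=\mathbb E\big[\|V^\top g\|^2+2g^\top V^2g+\beta\|v\|^2\big]+\gamma\|W_v\|^2+O(|v|_*^2\delta). \tag{10}$$

*Every local minimum with $F<\infty$ is stable.*

*Proof.* By (4),

$$\|g_t\|^2=\|g\|^2-2t\,g^\top Vg+t^2\big(\|V^\top g\|^2+2g^\top V^2g\big)+O(t^3)\|g\|^2 .$$

We may differentiate under the expectation because $V$ is bounded and $F$ is finite. The terms $\mathbb E[\beta\|h_t\|^2]$ and $\gamma\|W_t\|^2$ are quadratic in $t$, and Lemma 1 handles the head. The curve (3) is continuous at $0$, so a local minimum of $F$ is a local minimum along it. ∎

### A.2 Proof of Theorem 1

Equation (5) is (9) with $F'(0)=0$. Taking $v(h)=Th$ and $W_v=TW$ gives

$$|\langle T,\ G_b-\hat H_b-\gamma Z_b\rangle|\le C\|T\|\delta\quad\text{for all }T.$$

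In case (I), $\hat H_b=0$. In case (II), $\gamma\|Z_b\|\le\gamma\|W\|^2\le\delta$. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* In case (II), first multiply $\zeta$ by a compactly supported cutoff equal to $1$ on the ball of radius $K$. This does not change $G_\zeta$.

Fix unit vectors $p,n$ and $\omega\ge1$. For $\vartheta\in\{0,\pi/2\}$, let

$$v_\vartheta(h)=\omega^{-1}\zeta(h)\sin(\omega n^\top h+\vartheta)\,p .$$

Then $\|v_\vartheta\|_\infty\le C_\zeta/\omega$ and $|v_\vartheta|_*+\|v_\vartheta\|_{C^s}\le C_\zeta\omega^{s-1}$. The Jacobian is $V_\vartheta=p\,n_\vartheta^\top$, where

$$n_\vartheta=\zeta\cos(\omega n^\top h+\vartheta)\,n+\omega^{-1}\sin(\omega n^\top h+\vartheta)\nabla\zeta .$$

Consequently

$$\|V_\vartheta^\top g\|^2+2g^\top V_\vartheta^2g=(p^\top g)^2\|n_\vartheta\|^2+2(p^\top g)(p^\top n_\vartheta)(n_\vartheta^\top g).$$

This expression is linear in $n_\vartheta n_\vartheta^\top$. The cross terms cancel when we sum over the two phases:

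$$\sum_\vartheta n_\vartheta n_\vartheta^\top=\zeta^2nn^\top+\omega^{-2}\nabla\zeta\nabla\zeta^\top .$$

Choose $W_{v_\vartheta}$ by Lemma 2 and add the two inequalities $F''(0)\ge0$. Equation (10) gives

$$p^\top G_\zeta p+2(p^\top n)\,p^\top G_\zeta n\ge-C_\zeta\big(\omega^{-2}+\omega^{2s-2}\delta\big). \tag{11}$$

Let $e_+,e_-$ be orthonormal eigenvectors for the largest and smallest eigenvalues of $G_\zeta$. Choose

$$p=\sin15^\circ\,e_++\cos15^\circ\,e_-,\qquad n=(e_--e_+)/\sqrt2 .$$

Then $p^\top n=1/2$, and the left side of (11) equals

$$\frac{3-2\sqrt3}{4}\lambda_{\max}+\frac{3+2\sqrt3}{4}\lambda_{\min}=\frac{2\sqrt3-3}{4}\big(C_\star\lambda_{\min}-\lambda_{\max}\big).$$

Take $\omega=\delta^{-1/(2s)}$, or let $\omega\to\infty$ if $\delta=0$. ∎

*Proof of Corollary 1.* By Theorem 2, $\lambda_{\min}(G_b)$ is eventually bounded away from zero, and $\limsup D(G_b,I)\le C_\star$. Theorem 1 then gives part 2, and gives $D(G_b,Z_b)\to1$ in case (I).

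In case (I), let $W_\perp$ be the part of $W$ orthogonal to the inputs. The pair $(0,W_\perp)$ is admissible, so (5) gives $W_\perp=0$. Hence $\mu Z_b\preceq H_b\preceq\rho\mu Z_b$. On the row space of $W$, congruence by $W$ gives

$$D(G_a,Z_a)=D(G_b,I),\quad D(H_a,Z_a)=D(H_b,Z_b^2),\quad D(H_a,G_a)=D(H_b,Z_bG_bZ_b). \tag{12}$$

The table follows from $D(Z_b,Z_b^2)=D(Z_b,I)$ and the inequality $D(A,A'')\le D(A,A')D(A',A'')$. ∎

### A.4 Proof of Theorem 3

We use two known results.

**Slow dynamics** (Katzenberger, 1991, Theorem 6.3; Li et al., 2022, Corollary 5.2). Let $L$ be smooth, and let $\Gamma$ be a manifold of minimizers on which $\nabla^2L$ has rank equal to the codimension. Consider iterates started on $\Gamma$ with increments $-\eta\nabla L+\eta\Xi+\eta^2b$. Here $\Xi$ is centered, is drawn independently at each step from finitely many smooth vector fields, and has covariance $\nabla^2L$ on $\Gamma$. The drift $b$ is smooth in $\theta$ and piecewise constant in the rescaled time $t$. As $\eta\to0$, the iterate at step $\lfloor t/\eta^2\rfloor$ converges in probability to the solution of

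$$\dot\theta=P_\theta\big(b-\tfrac14\nabla\operatorname{Tr}\nabla^2L\big),$$

where $P_\theta$ is the tangent projection. Convergence is uniform on bounded intervals on which the solution stays in a compact subset of $\Gamma$. Li et al. state the case $b=0$. In Katzenberger's theorem, $b$ enters through additional bounded-variation components of the driving process.

**Limits of gradient flows** (Łojasiewicz, 1984; Bah et al., 2022). On an analytic Riemannian manifold, a gradient trajectory of an analytic function that stays in a compact set converges to a critical point. The initial points whose limit has a negative Hessian eigenvalue form a null set.

We call a critical point *second-order* if its Hessian is positive semidefinite. In this proof, constants may depend on $k,s,\rho,c_0,F_{\max}$, but not on $N$. We may assume $N\ge8$ by taking $J_0\ge3$.

**Step 1: the noise does not vanish.** Consider an infinite-width interpolating network with $F_\kappa\le F_{\max}$ and $\kappa\ge N^{-2/k}$. Put $h_i=Wx_i$, $R_i=\nabla\psi(h_i)$ and $\tau=\operatorname{Tr}G_b=\frac1N\sum_i\|R_i\|^2$.

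The eigenvalues of the input Gram matrix lie in $[1/\rho,\rho]$. Hence $\gamma/\mu\le\rho$ and $\frac1N\sum_i\|h_i\|^2\le\rho F_{\max}$. In particular, $K\le F_{\max}+\rho$.

By Markov's inequality, at least $N/4$ of the indices with separated labels satisfy both $\|h_i\|^2\le8\rho F_{\max}$ and $\|R_i\|^2\le8\tau$. By a volume comparison, two of these $h_i$ are within $CN^{-1/k}$ of each other. Sobolev embedding gives

$$\|\psi\|_{C^2}\le C\sqrt{\delta/\kappa}\le C\sqrt\delta\,N^{1/k}.$$

Taylor's formula between the two points now yields

$$c_0N^{-1/k}\le C\big(\sqrt\tau+\sqrt\delta\big)N^{-1/k}.$$

So $\tau$ is bounded below when $\delta$ is small. By Corollary 1 there is $\delta_0>0$, independent of $N$, with the following property. Every such network that is stable and has $\delta\le2\delta_0$ satisfies the six bounds within $\varepsilon/4$, and has $H_b,G_b,Z_b\succ0$.

**Step 2: finite width.** Fix the data and let $\kappa\in\{\kappa_1,\dots,\kappa_J\}$. On $\Gamma\cap\{F_\kappa\le F_{\max}\}$, the matrices $W$ and $B$ are bounded independently of $M$. Almost surely, so is the Lipschitz constant of $\psi$. The labels are distinct, so $(h_i)$ lies in a fixed compact set of configurations of distinct points.

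Let $\mathcal K_M$ be the Gram matrix of the vectors $\varphi(h_i)$ and $\partial_j\varphi(h_i)$. Its entries are derivatives of order at most two of $\frac1M\sum_m\cos\xi_m^\top(h-h')$. Since $s>k/2+2$, we have $\mathbb E\|\xi\|^4<\infty$. By the uniform law of large numbers, almost surely $\mathcal K_M\to\mathcal K_\infty$ in $C^2$ on compact sets.

Values and first derivatives at distinct points are independent functionals on $H^s$, so $\mathcal K_\infty\succ0$. Hence $\mathcal K_M\succ0$ for large $M$, and the interpolation constraints have full rank. Near the sublevel set, $\Gamma$ is therefore an analytic manifold with the rank property required above.

Let $\mathcal Y$ be the matrix listing all the $y_i$ and $R_i$. The smallest $B$ with these values and Jacobians has squared norm $\operatorname{Tr}(\mathcal Y\mathcal K_M^{-1}\mathcal Y^\top)$. For $M\le\infty$, define

$$\bar F_M(W,R)=k+\frac1N\sum_i\|R_i\|^2+\gamma\|W\|^2+\kappa\operatorname{Tr}(\mathcal Y\mathcal K_M^{-1}\mathcal Y^\top).$$

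Taking $h_i=y_i$ and $R_i=I$, and comparing with a cutoff of the identity map, shows that the initial set in Section 6 is nonempty.

At a critical point of $F_\kappa$ on $\Gamma$, the matrix $B$ is the smallest one, since otherwise its redundant part could be shrunk. The smallest $B$ depends smoothly on $(W,R)$. Thus a second-order critical point of $F_\kappa$ gives one of $\bar F_M$. By $C^2$ convergence, every accumulation point of these as $M\to\infty$ is a second-order critical point of $\bar F_\infty$, and the head penalties converge as well.

Such an accumulation point, equipped with its minimum-norm head, is stable. Indeed, along (3) the curve $(W_t,R_t)$ is smooth, and

$$F(t)\ge\bar F_\infty(W_t,R_t)\ge\bar F_\infty(W,R)-o(t^2)=F(0)-o(t^2).$$

By (12), all six distortions are continuous in the positive definite matrices $H_b,G_b,Z_b$. Step 1 and compactness now give the following for all large $M$: every second-order critical point with $F_\kappa\le F_{\max}$ and $\kappa\|B\|^2\le2\delta_0$ satisfies the bounds within $\varepsilon/2$. These points form a compact set, so the bounds hold within $\varepsilon$ on a neighborhood of it.

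**Step 3: the dynamics.** Apply the slow-dynamics theorem with $L=\frac1{2N}\sum_i\|f(x_i)-y_i\|^2$. On $\Gamma$, the noise in (7) has covariance $\nabla^2L$, and $\operatorname{Tr}\nabla^2L=k+\operatorname{Tr}G_b$. The limit is therefore

$$\dot\theta=-\tfrac14\operatorname{grad}_\Gamma F_{\kappa_j}\quad\text{during stage }j.$$

It stays in the compact set $\Gamma\cap\{F_{\kappa_J}\le F_{\max}\}$.

Finite-time flow maps are local diffeomorphisms, so the state at the start of each stage has a density. If that stage were run forever, it would almost surely converge to a second-order critical point. Choose $T_1,T_2,\dots$ successively so large that, with probability at least $1-\varepsilon/2$, every endpoint $\theta_j$ is as close as we wish to such a point.

Since the flow decreases the objective,

$$F_{\kappa_{j+1}}(\theta_{j+1})\le F_{\kappa_{j+1}}(\theta_j)=F_{\kappa_j}(\theta_j)-\tfrac12\kappa_j\|B_j\|^2 .$$

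Hence $\sum_j\kappa_j\|B_j\|^2\le2F_{\max}$, and at most $2F_{\max}/\delta_0$ stages have $\kappa_j\|B_j\|^2>\delta_0$. The endpoints of all other stages lie in the neighborhood from Step 2. For small $\eta$, so do the corresponding SGD iterates, outside a further event of probability $\varepsilon/2$. Take $J_0=\max(3,2F_{\max}/\delta_0)$. ∎

### A.5 Proof of Theorem 4

**Part 1.** The first condition in (8) is Gaussian integration by parts. The form $Q$ is continuous on the Gaussian Sobolev space $H^1$, where both $C_c^\infty$ and polynomials are dense. We may therefore test it on polynomials.

Write $\Sigma=\operatorname{diag}(1/r_1,1/r_2)$, $z_i=\sqrt{r_i}\,h_i$ and $v_i=\sqrt{r_i}\,w_i(z)$. Then

$$Q=\mathbb E\Big[\sum_ir_iw_i^2+\sum_{i,j}r_j\big((\partial_jw_i)^2+2\,\partial_jw_i\,\partial_iw_j\big)\Big].$$

Up to a positive factor, we may take $(r_1,r_2)=(1,r)$ with $r\ge1$.

Let $\mathrm{He}_{m,n}$ be the orthonormal Hermite polynomials, so that $\partial_1\mathrm{He}_{m,n}=\sqrt m\,\mathrm{He}_{m-1,n}$. The form splits into orthogonal blocks

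$$w=(c_1\mathrm{He}_{m-1,n},\ c_2\mathrm{He}_{m,n-1}),\qquad m+n\ge1,$$

where a component with a negative index is omitted. The matrix of a block is

$$\begin{pmatrix}3m-2+rn&(1+r)\sqrt{mn}\\(1+r)\sqrt{mn}&m+r(3n-2)\end{pmatrix}.$$

The diagonal entries that occur are positive, so only the determinants for $m,n\ge1$ matter.

- If $m=1$, the determinant is $(n-1)(3nr^2+2r-1)\ge0$.
- If $m,n\ge2$, the product of the diagonal entries is at least $(2m+rn)(m+2rn)\ge9rmn$. This exceeds $(1+r)^2mn$ for $r\le6$.
- If $n=1$, the determinant is $(m-1)(3m+2r-r^2)$.

All blocks are therefore positive semidefinite exactly when $r^2-2r\le6$, that is, when $r\le1+\sqrt7$. The first to fail is $(m,n)=(2,1)$.

For later use, take $\Sigma=I$ and call the form $Q_0$. On a block, the squared $H^1$ norm is $(m+n)\|c\|^2$, and

$$Q_0=(m+n-2)\|c\|^2+2(\sqrt m\,c_1+\sqrt n\,c_2)^2 .$$

Hence $Q_0(v)\ge\frac13\|v\|_{H^1}^2$ on the orthogonal complement of the rotation field $\mathcal Rh=(-h_2,h_1)$.

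**Part 2.** Fix $1<c<C_\star$, and let $q$ be the standard Gaussian density. Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Put $\chi_j(h)=\chi(j^{-1}\log\|h\|)$. Then

$$\|h\|\|\nabla\chi_j\|+\|h\|^2\|\nabla^2\chi_j\|\le C/j,\qquad\|\nabla\chi_j\|_{L^2}^2\le C/j .$$

With $\pi_j=\frac12(c-1)q(0)\chi_jh_2^2$, define

$$S_j=qI+\begin{pmatrix}\partial_{22}\pi_j&-\partial_{12}\pi_j\\-\partial_{12}\pi_j&\partial_{11}\pi_j\end{pmatrix}.$$

The added matrix is divergence free, so $\operatorname{div}S_j=-qh$. It vanishes for $\|h\|\ge e^{-j}$. On the disc $\mathcal B_j$ of radius $e^{-j/2}$,

$$S_j=q(0)\operatorname{diag}\big(1+(c-1)\chi_j,\ 1\big)+O(1/j). \tag{13}$$

So $S_j\succ0$ for large $j$. Let $h\sim q$ and, given $h$, let $g\sim\mathcal N(0,S_j/q)$. The first condition in (8) follows by integration by parts. For any nonzero $\zeta$ supported in $\|h\|\le e^{-2j}$, the condition number of $G_\zeta$ is $c+O(1/j)$.

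It remains to show that the form $Q_j$ of this pair is nonnegative for large $j$. These forms are uniformly bounded on the Gaussian space $H^1$.

*Fields supported in $\mathcal B_j$.* For $S=\operatorname{diag}(t,1)$,

$$\begin{aligned}
&\operatorname{Tr}(V^\top SV)+2\operatorname{Tr}(SV^2)+\tfrac32(t+1)\det V\\
&\quad=3\Big[tV_{11}^2+V_{22}^2+\tfrac{t+1}2V_{11}V_{22}\Big]+\Big[tV_{12}^2+V_{21}^2+\tfrac{t+1}2V_{12}V_{21}\Big].
\end{aligned}$$

Both brackets are uniformly positive definite for $t\in[1,c]$, because $t+1<4\sqrt t$ there. For compactly supported $v$, we have $\int\det\nabla v=0$. Wente's inequality (Wente, 1969) states that

$$\Big|\int\chi_j\det\nabla v\Big|\le C\|\nabla\chi_j\|_{L^2}\|\nabla v\|_{L^2}^2 .$$

So the added determinant integrates to $o(1)\|\nabla v\|_{L^2}^2$. By (13), there is $c'>0$ such that $Q_j(v)\ge c'\|v\|_{H^1}^2$ for all large $j$ and all $v$ supported in $\mathcal B_j$.

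*General fields.* The bilinear form of $Q_j$ pairs $\mathcal Rh$ with any $v$ to give

$$\mathbb E[g^\top\nabla(\mathcal Rv)\,g]-\mathbb E[h^\top\mathcal Rv]=0 .$$

We may therefore assume that $v$ is orthogonal to $\mathcal Rh$ and that $\|v\|_{H^1}=1$.

Among the dyadic annuli between the radii $e^{-j}$ and $e^{-j/2}$, one has $\int\|\nabla v\|^2\le C/j$. Let $\bar v$ be the mean of $v$ on it. Let $v''$ be $v-\bar v$ times a standard cutoff equal to $1$ inside this annulus and $0$ outside it, and put $v'=v-v''$.

By Poincaré's inequality, both gradients have $L^2$ norm $o(1)$ on the annulus, and $\|v''\|_{L^2}=o(1)$. Elsewhere the two gradients have disjoint supports. Thus the cross terms between $v'$ and $v''$, in $Q_j$ and in the norm, are $o(1)$ uniformly in $v$. So is the inner product of $v'$ with $\mathcal Rh$.

Finally, $v'$ is constant wherever $S_j\ne qI$, so $Q_j(v')=Q_0(v')$. Therefore

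$$Q_j(v)\ge\tfrac13\|v'\|_{H^1}^2+c'\|v''\|_{H^1}^2-o(1)\ge\min(\tfrac13,c')-o(1)>0 .\qquad∎$$

## References

- Arditi, A., Xie, W., Bau, D., and Ziyin, L. (2026). Learning the identity: a case study of how SGD selects among functional decompositions. arXiv:2610.00615.
- Bah, B., Rauhut, H., Terstiege, U., and Westdickenberg, M. (2022). Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. *Information and Inference* 11.
- Barrett, D., and Dherin, B. (2021). Implicit gradient regularization. *ICLR*.
- Blanc, G., Gupta, N., Valiant, G., and Valiant, P. (2020). Implicit regularization for deep neural networks driven by an Ornstein-Uhlenbeck like process. *COLT*.
- Boix-Adserà, E., Mallinar, N., Simon, J. B., and Belkin, M. (2025). The Features at Convergence Theorem. arXiv:2507.05644.
- Damian, A., Ma, T., and Lee, J. D. (2021). Label noise SGD provably prefers flat global minimizers. *NeurIPS*.
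- Jacot, A. (2023). Bottleneck structure in learned features: low-dimension vs regularity tradeoff. *NeurIPS*.
- Katzenberger, G. S. (1991). Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Annals of Probability* 19.
- Knowles, J. K., and Sternberg, E. (1975). On the ellipticity of the equations of nonlinear elastostatics for a special material. *Journal of Elasticity* 5.
- Ledoux, M., Nourdin, I., and Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. *Geometric and Functional Analysis* 25.
- Li, Z., Wang, T., and Arora, S. (2022). What happens after SGD reaches zero loss? A mathematical framework. *ICLR*.
- Łojasiewicz, S. (1984). Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Bologna.
- Moser, J. (1966). A rapidly convergent iteration method and non-linear partial differential equations I. *Annali della Scuola Normale Superiore di Pisa* 20.
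- Radhakrishnan, A., Beaglehole, D., Pandit, P., and Belkin, M. (2024). Mechanism for feature learning in neural networks and backpropagation-free machine learning models. *Science* 383.
- Rahimi, A., and Recht, B. (2007). Random features for large-scale kernel machines. *NeurIPS*.
- Smith, S., Dherin, B., Barrett, D., and De, S. (2021). On the origin of implicit regularization in stochastic gradient descent. *ICLR*.
- Struwe, M. (1988). The existence of surfaces of constant mean curvature with free boundaries. *Acta Mathematica* 160.
- Wente, H. C. (1969). An existence theorem for surfaces of constant mean curvature. *Journal of Mathematical Analysis and Applications* 26.
- Ziyin, L., Wang, M., Li, H., and Wu, L. (2024). Parameter symmetry and noise equilibrium of stochastic gradient descent. *NeurIPS*.
- Ziyin, L., Chuang, I., Galanti, T., and Poggio, T. (2025a). Formation of representations in neural networks. *ICLR*. arXiv:2410.03006.
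- Ziyin, L., Xu, Y., and Chuang, I. (2025b). Neural thermodynamics: entropic forces in deep and universal representation learning. *NeurIPS*. arXiv:2505.12387.
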